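\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\hh}{\mathcal H}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On the price of determinism in learning\\ from corrupted samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning algorithm that uses $r$ random bits produces a mixture of $2^r$ hypotheses. We ask how many examples a deterministic algorithm needs in order to choose one of them, if an adversary who sees the examples may replace $t$ of them. The risk of the chosen hypothesis should be at most a constant times the risk of the mixture, plus $\eps$. Validation does this with $O((t+r)/\eps)$ examples.

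We prove that for every $t\ge1$ the answer, up to logarithmic factors, is
\[
\frac{t+\sqrt{tr}}{\eps}.
\]
The upper bound holds for every bounded loss. It rests on a compression scheme in which each example affects the description of only a short part of the seed. The lower bound holds already for binary classification, and combines an entropy inequality with a fixed point argument.

We also obtain the following:
\begin{itemize}
\item One corrupted example raises the dependence on $r$ from at most roughly $\log r$ to $\sqrt r$.
\item For arbitrary mixtures over a finite class $\hh$ or a finite domain $\Z$, the same tight bound holds with $\log|\hh|$ or $\log\log|\Z|$ in place of $r$.
\item If the mixture is itself computed from the corrupted sample, then one corruption can force $\Omega(\log|\hh|/\eps)$ examples, even for learners with a public random seed.
\end{itemize}
\end{abstract}

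\section{Introduction}

How many examples does it take to replace the random seed of a learning algorithm? Once its training sample is fixed, an algorithm with $r$ random bits is a mixture of $2^r$ hypotheses, and its guarantee concerns their average risk $\beta$. If the loss is convex, or if a majority vote is an acceptable output, the mixture can be aggregated. In proper learning, and for general loss functions, a deterministic algorithm may have to choose a member of the mixture. We call this task \emph{rounding}.

There are two classical methods. The first is to extract random bits from the sample~\cite{vN,Elias}, which is limited by the entropy of the sample. The second is to test every member on fresh examples. This is how Littlestone converted online learners to batch learners~\cite{Littlestone}, and it is how learners are derandomized in~\cite{CM}. It takes $O(r/\eps)$ examples, and $O((t+r)/\eps)$ examples if $t$ of them may be replaced by an adversary, as in the nasty noise model~\cite{BEK}.

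Recent work shows that the seed can matter. Randomized learners are stronger than deterministic ones in proper learning from positive examples~\cite{BMMZ,BMM} and under targeted poisoning~\cite{HKMMM,CKMW}. Derandomization is computationally hard in multi-distribution learning~\cite{LMZ}. The general reduction from adaptive to oblivious corruption also uses a secret seed~\cite{BV}. For the rounding problem itself we are not aware of a published lower bound that grows with $r$, nor of an improvement on validation that tolerates corruption.

We determine the sample complexity of rounding for every positive number of corruptions. Let $m(\eps,r,t)$ be the number of examples that a deterministic rule needs in order to reach risk $3\beta+\eps$ with probability $2/3$, against $t$ corruptions. By Markov's inequality, a random seed reaches this goal with no examples at all.

\begin{theorem}\label{t:main}
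There are constants $c,C>0$ such that for all integers $r\ge3$ and $t\ge1$, and all $0<\eps\le1/8$,
\[
\frac{c}{\sqrt{\log(1/\eps)}}\cdot\frac{t+\sqrt{tr}}{\eps}
\ \le\ m(\eps,r,t)\ \le\
C\log^3\!\Big(\frac{rt}{\eps}\Big)\cdot\frac{t+\sqrt{tr}}{\eps}.
\]
\end{theorem}

\paragraph{Rounding by compression (Section~\ref{s:upper}).}
We first show that on a clean sample of size $m$, a good seed can be described by about $\log m\cdot\log r$ of the examples. Hypotheses with such short descriptions generalize~\cite{LW,DMY}. This reasoning fails when a description includes a corrupted example, since that example may encode the entire sample. We therefore choose the seed in $R$ pieces, and never let an example take part in the description of two pieces. The clean pieces cost about $R$ examples in total. The others are written out explicitly, at a cost of about $tr/R$ bits. Balancing the two costs gives $\sqrt{tr}$. The section ends with three applications:

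(i) Derandomization of a learner that was trained on trusted data.

(ii) Tight bounds in terms of the size of the class or of the domain.

(iii) The optimal error of rounding under nasty noise.

\paragraph{Lower bounds (Section~\ref{s:lower}).}
A deterministic rule faces two dangers. If $t$ corruptions can lead it to many different outputs, then one of these is likely to be bad. If they cannot, then its output has small entropy, and a fixed point argument gives a distribution under which its typical outputs are bad. Avoiding both takes about $\sqrt{tr}$ informative examples. We then show that the upper bound needs the mixture to be independent of the corrupted sample.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. Logarithms and entropies are in base two, and $\ln$ is the natural logarithm. All constants, including those in $O(\cdot)$, are absolute.

\subsubsection*{Mixtures and rounding rules}

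A learning problem consists of a class $\hh$, a set $\Z$ of examples, and a loss $\ell:\hh\times\Z\to[0,1]$. To avoid questions of measurability, we take $\Z$ to be countable. For a distribution $\D$ on $\Z$ and a sample $S=(z_1,\ldots,z_m)$, put
\[
L_\D(h)=\E_{z\sim\D}\,\ell(h,z),\qquad L_S(h)=\frac1m\sum_{j=1}^m\ell(h,z_j).
\]
A \emph{mixture with seed length $r$} is a sequence $\mu=(h_1,\ldots,h_N)$ of hypotheses, where $N=2^r$. The quantities $\ell(\mu,z)$, $L_\D(\mu)$ and $L_S(\mu)$ are the averages of the corresponding quantities over the $h_a$.

A \emph{$t$-corruption} of $S$ is a sample $S'\in\Z^m$ that differs from $S$ in at most $t$ positions. A \emph{rounding rule} for $\mu$ is a deterministic map $A:\Z^m\to\{h_1,\ldots,h_N\}$. It is \emph{$(\eps,t)$-successful} if for every $\D$, with probability at least $2/3$ over $S\sim\D^m$, every $t$-corruption $S'$ of $S$ satisfies
\[
L_\D(A(S'))\le 3L_\D(\mu)+\eps .
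\]
We define $m(\eps,r,t)$ as the least $m$ for which every mixture with seed length $r$, in every learning problem, has such a rule.

\subsubsection*{Selection schemes and samplers}

A hypothesis that is determined by a few examples and a few additional bits cannot overfit. This principle is due to Littlestone and Warmuth~\cite{LW}. David, Moran and Yehudayoff~\cite[Theorem 2.1]{DMY} state it for bounded losses and with no consistency requirement, under the name of \emph{selection schemes}. We use the following form, which is proved in Appendix~\ref{a:select}.

\begin{lemma}\label{l:select}
Let $S\sim\D^m$ and $\theta,\delta\in(0,1]$.
\begin{enumerate}
\item Let $\C$ be a finite set. For each $c\in\C$ let $f_c:\Z^m\to\hh$ depend only on a fixed set of at most $k$ coordinates. With probability at least $1-\delta$, all $c\in\C$ satisfy
\[
L_\D(f_c(S))\le(1+\theta)\Big(L_S(f_c(S))+\frac{\ln(|\C|/\delta)}{\theta m}\Big)+\frac km .
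\]
\item For a fixed mixture $\mu$, with probability at least $1-\delta$,
\[
L_S(\mu)\le(1+\theta)L_\D(\mu)+\frac{\ln(1/\delta)}{\theta m}.
\]
\end{enumerate}
\end{lemma}

A \emph{list} in $[N]$ is a finite sequence of elements of $[N]$, possibly with repetitions. It is \emph{$\gamma$-bad} for a vector $x\in[0,1]^N$ if the average of $x$ along the list exceeds the average of $x$ over $[N]$ by more than $\gamma$. The next lemma is the standard probabilistic construction of averaging samplers (see e.g.~\cite{Zuckerman}). It is proved in Appendix~\ref{a:sampler}.

\begin{lemma}\label{l:sampler}
Let $N\ge1$ and $M\ge2$ be integers, and let $\gamma\in(0,1)$. There are $M$ lists in $[N]$, each of length $\lceil4\gamma^{-2}\ln M\rceil$, such that for every $x\in[0,1]^N$ at most $N\log(4/\gamma)/\log M$ of them are $\gamma$-bad for $x$.
\end{lemma}

\section{Rounding by compression}\label{s:upper}

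This section proves the following theorem. Subsection~\ref{s:avoid} solves a combinatorial compression problem, Subsection~\ref{s:robust} builds the rounding rule from it, and Subsection~\ref{s:apps} gives the applications.

\begin{theorem}[Upper bound]\label{t:upper}
Let $m\ge2$, $r\ge1$ and $t\ge0$ be integers, and put
\[
d=\big(1+t+\sqrt{tr}\,\big)\cdot\log^2m\cdot\log(m+r).
\]
Every mixture $\mu$ with seed length $r$ has a rounding rule $A$ with the following property. For all $\D$ and all $\lambda,\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim\D^m$, every $t$-corruption $S'$ of $S$ satisfies
\[
L_\D(A(S'))\le(1+\lambda)L_\D(\mu)+O\Big(\frac{d+\log(1/\delta)}{\lambda m}\Big).
\]
\end{theorem}

Taking $\lambda=1$ and $\delta=1/3$ gives the upper bound in Theorem~\ref{t:main}.

\subsection{A few sets describe a point outside all of them}\label{s:avoid}

Let $\mathcal F$ be a family of subsets of a finite set $W$. A \emph{$(k,J)$-avoidance scheme for $n$ sets} from $\mathcal F$ is a map
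\[
\rho:(\mathcal F\cup\{\bot\})^k\times[J]\to W
\]
with the following property. For every collection of at most $n$ sets from $\mathcal F$, there is an input whose first $k$ entries are sets of the collection or $\bot$, and whose image lies outside all sets of the collection. We call such an input a \emph{description}. In the constructions below, $\rho$ returns a fixed point of $W$ on inputs that are not of the expected form.

We start with sets that are exponentially smaller than their universe. In this case a coordinate of a point can name the projection of an entire set. The device is reminiscent of the use of cover-free families in~\cite{Linial}.

\begin{lemma}\label{l:tiny}
Let $n,K\ge1$ be integers and let $q=\lfloor\log n\rfloor+1$. There is a set $W$ with
\[
2^K\le|W|\le(qK^2+2)^{qK+1}
\]
whose subsets of size at most $K$ have a $(2q,1)$-avoidance scheme for $n$ sets.
\end{lemma}

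\begin{proof}
Let $X=[qK^2+1]$, let $P$ be the family of subsets of $X$ of size at most $K$, and let $W=P^q\times X$. The bounds on $|W|$ follow from $2^K\le|P|\le(|X|+1)^K$. For $E\subseteq W$ with $|E|\le K$, let $\pi(E)\in P$ be the projection of $E$ to the last coordinate.

Given the collection, we build a prefix $w\in P^i$, starting from the empty one. A set is \emph{active} if it contains a point that begins with $w$. We maintain that at most $n/2^i$ sets are active, so none is active when $i=q$. For an active set $E$, let $\mathrm{next}(E)\subseteq P$ consist of the $(i+1)$'st coordinates of those points of $E$ that begin with $w$. Suppose that some active $F$ satisfies $\pi(F)\in\mathrm{next}(E)$ for at most half of the active sets $E$. Then we record $F$, append $\pi(F)$ to $w$, and repeat.

When this process stops, every active $F$ has $\pi(F)\in\mathrm{next}(E)$ for more than half of the active $E$. By averaging, for every nonempty group of active sets there is an active $E$ such that $\mathrm{next}(E)$ contains the projections of more than half of the group. Choosing greedily, we find at most $q$ active sets $E$ such that the union $Q$ of their sets $\mathrm{next}(E)$ contains $\pi(F)$ for every active $F$. We record these sets as well. If no set is active then $Q=\emptyset$.

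The family $Q$ has at most $qK$ members, and they cover at most $qK^2$ elements of $X$. Let $x$ be the least uncovered element. The point $(w,\emptyset,\ldots,\emptyset,x)$ lies in no active set because of its last coordinate, and in no other set because of its prefix. The first group of recorded sets determines $w$, and the second group then determines $x$. Padding each group with $\bot$ to length $q$ gives the description.
\end{proof}

Samplers let us apply this lemma to much larger sets. Each application replaces the universe by a list whose length is roughly the square root of its size.

\begin{lemma}\label{l:small}
Let $n\ge2$ and $B\ge4$ be integers. The subsets of $[B]$ of size at most $B/(2n)$ have a $(k,J)$-avoidance scheme for $n$ sets, with
\[
k=O(\log n\cdot\log\log B),\qquad \log J=O(\log n+\log\log B).
\]
\end{lemma}

\begin{proof}
Put $T=\lceil\log_{3/2}\log B\rceil$ and $g=3nT$. Let $J=\max\{g^{24},N_0\}$, where $N_0$ is an integer constant such that $33\ln N\le N^{1/48}$ for all $N\ge N_0$.

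We maintain a list in $[B]$, initially $(1,\ldots,B)$. After $i$ stages, every set of the collection will occupy at most a fraction $1/(2n)+i/g$ of the positions of the list.

Suppose that the current list has length $N>J$. Let $K=\lceil\sqrt{Ng}\,\rceil$, and let $W$ be given by Lemma~\ref{l:tiny}. Apply Lemma~\ref{l:sampler} to the $N$ positions, with $\gamma=1/g$ and $M=|W|$, and index the resulting lists by $W$. Every set $E$ of the collection has an indicator vector on the positions. Let $E^*\subseteq W$ index the lists that are $\gamma$-bad for this vector. Then
\[
|E^*|\le\frac{N\log(4g)}{\log|W|}\le\frac{Ng}{K}\le K .
\]
By Lemma~\ref{l:tiny}, at most $2q$ of the sets $E^*$ describe a point outside all of them. This point indexes a list of positions, and the entries at these positions form the new list. The invariant is preserved. Since $E^*$ is determined by $E$ and the current list, it suffices to record the corresponding sets $E$.

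We bound the length $N'$ of the new list. We have $q\le g\le N^{1/24}$ and $K\le2\sqrt{Ng}$, so $qK^2+2\le N^2$. Hence $\ln|W|\le8g^{3/2}\sqrt N\ln N$, and
\[
N'=\lceil4g^2\ln|W|\rceil\le33g^{7/2}\sqrt N\ln N\le33N^{31/48}\ln N\le N^{2/3}.
\]
So after at most $T$ stages the length is at most $J$. The lengths, and thus the number of stages, do not depend on the collection. Every set occupies at most a fraction $1/(2n)+T/g<1/n$ of the final list, so some position is occupied by no set. The description consists of the at most $2qT$ recorded entries and of this position.
\end{proof}

\subsection{Compression that tolerates corruption}\label{s:robust}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We may assume that $t\le m$, since otherwise the bound is trivial. Put
\[
R=\lfloor\sqrt{tr}\rfloor+1,\qquad B=4m^2\cdot2^{\lceil r/R\rceil}.
\]
Apply Lemma~\ref{l:sampler} with $N=2^r$, $M=B^R$ and $\gamma=1/m$. This gives lists of members of $\mu$, indexed by the strings in $[B]^R$, each of length $\Lambda=\lceil4m^2R\ln B\rceil$. Call a string \emph{bad for $z$} if its list is $\gamma$-bad for the vector $(\ell(h_a,z))_{a\in[N]}$. The number of strings that are bad for a given $z$ is at most
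\begin{equation}\label{e:bad}
2^r\log(4m)<2^r\cdot2m\le(B/2m)^R .
\end{equation}
Let $\rho$ be the $(k,J)$-avoidance scheme of Lemma~\ref{l:small} for $m$ subsets of $[B]$.

\paragraph{The rule.}
On input $S'=(z'_1,\ldots,z'_m)$, the rule builds a string $w\in[B]^R$ in $R$ rounds, one symbol per round. Initially all $m$ positions are \emph{live}. All ties are broken in a fixed way.

Let $b(z,w)$ be the number of strings that extend the prefix $w$ and are bad for $z$. Define
\[
E(z,w)=\Big\{v\in[B]:\ b(z,wv)>\frac{2m}{B}\,b(z,w)\Big\}.
\]
Since $\sum_v b(z,wv)=b(z,w)$, this set has size at most $B/(2m)$. In a round with current prefix $w$, the rule finds a description of a symbol $v$ that lies outside $E(z'_j,w)$ for all live $j$. It appends $v$ to $w$. The description refers to at most $k$ live positions, and \emph{these positions stop being live}. After round $R$, the rule outputs a member $h$ of the list of $w$ that minimizes $L_{S'}$.

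\paragraph{The empirical risk.}
If $j$ is live at the end, then each round multiplied $b(z'_j,w)$ by at most $2m/B$. By~\eqref{e:bad} its final value is less than one, so $w$ is not bad for $z'_j$. At most $Rk$ positions are not live. Averaging over the list of $w$ gives $L_{S'}(h)\le L_{S'}(\mu)+(1+Rk)/m$. If $S'$ is a $t$-corruption of $S$, it follows that
\begin{equation}\label{e:emp}
L_S(h)\le L_S(\mu)+\frac{1+Rk+2t}{m}.
\end{equation}

\paragraph{Describing the output by clean examples.}
Call a round \emph{tainted} if its description refers to a position at which $S'$ and $S$ differ. No position is referred to in two rounds, so at most $t$ rounds are tainted. A \emph{certificate} consists of:
\begin{itemize}
\item a set of at most $t$ rounds, with a symbol of $[B]$ for each of them;
\item for every other round, an element of $([m]\cup\{\bot\})^k\times[J]$;
\item an index in $[\Lambda]$.
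\end{itemize}
A certificate $c$ defines a map $f_c:\Z^m\to\hh$ as follows. Go over the rounds in order. If $c$ supplies the symbol of the round, append it to $w$. Otherwise compute $E(z_j,w)$ for the positions $j$ that $c$ lists, and append the symbol returned by $\rho$. Finally, output the indicated member of the list of $w$.

The map $f_c$ depends on at most $Rk$ fixed coordinates. For every $t$-corruption $S'$ of $S$ there is a certificate $c$ with $A(S')=f_c(S)$: it supplies the symbols of the tainted rounds and the descriptions of the others. Note that $f_c$ is applied here to the \emph{clean} sample. The set $\C$ of certificates satisfies
\[
|\C|\le\big((m+1)^kJ+1\big)^R\cdot B^t\cdot\Lambda .
\]
We have $\log B=O(r/R+\log m)$ and $k=O(\log m\cdot\log(m+r))$, while $\log J$ and $\log\Lambda$ are $O(\log(m+r))$. Therefore $Rk=O(d)$, and
\[
\log|\C|=O\big(R\log^2m\cdot\log(m+r)+tr/R+t\log m\big)=O(d).
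\]

Apply both parts of Lemma~\ref{l:select} with $\theta=\lambda/3$ and with $\delta/2$ in place of $\delta$. Together with~\eqref{e:emp}, they show that with probability at least $1-\delta$, every $t$-corruption $S'$ satisfies
\[
L_\D(A(S'))\le(1+\theta)^2L_\D(\mu)+O\Big(\frac{d+\log(1/\delta)}{\theta m}\Big).
\]
Since $(1+\theta)^2\le1+\lambda$, the theorem follows.
\end{proof}

\subsection{Applications}\label{s:apps}

\subsubsection{Derandomizing a learner}

Run a learner with $r$ random bits on a trusted sample, and apply Theorem~\ref{t:upper} to the resulting mixture with $m$ further examples. The combined learner is deterministic, and its risk is comparable to the expected risk of the original learner over its seed. If the further examples are clean, the additive error at constant confidence is $O(\log^2m\cdot\log(m+r)/m)$. So for constant $\eps$ it suffices to take $m=O(\log r\cdot(\log\log r)^2)$. By Theorem~\ref{t:main}, allowing one corruption raises the requirement to $\Omega(\sqrt r)$.

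\subsubsection{Finite classes and finite domains}

Let $\mu$ now be an arbitrary distribution on $\hh$. If $\hh$ is finite, round its probabilities to multiples of $2^{-r}$, where $r=\lceil\log(m|\hh|)\rceil$. This changes its loss on every example by at most $1/m$. If $\Z$ is finite, draw $2^r\ge m^2\ln(2|\Z|)$ hypotheses from $\mu$, as in Newman's argument~\cite{Newman}. By Hoeffding's inequality and a union bound, some outcome increases the loss on every example by at most $1/m$.

Thus Theorem~\ref{t:upper} applies to $\mu$ with
\[
r=\min\{\log|\hh|,\ \log\log|\Z|\}+O(\log m).
\]
The lower bound of Section~\ref{s:match} has $|\hh|=2^r$ and $|\Z|=2^{2^r}$. So both forms of the bound are tight up to logarithmic factors when $t\ge1$.

\subsubsection{Nasty noise}

Suppose that a fraction $\eta=t/m>0$ of the sample is corrupted. Up to logarithmic factors, the additive error in Theorem~\ref{t:upper} is then
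\[
\eta+\sqrt{\eta r/m}.
\]
By Theorem~\ref{t:lower} below, this is optimal up to logarithmic factors whenever it is less than one. Validation has error of order $\eta+r/m$, so it is optimal when $r\le\eta m$. The new bound is smaller once $r$ exceeds $\eta m$ by a polylogarithmic factor.

\section{Lower bounds}\label{s:lower}

Subsection~\ref{s:match} shows that Theorem~\ref{t:upper} is tight. Subsection~\ref{s:hint} treats mixtures that are computed from the corrupted sample.

\subsection{The square root is necessary}\label{s:match}

Let $N=2^r$, $\hh=[N]$, $\Z=\{0,1\}^N$ and $\ell(a,z)=z(a)$, and let $\mu$ be the uniform mixture. This is binary classification by the $N$ coordinate functions, with all labels equal to zero.

\begin{theorem}[Lower bound]\label{t:lower}
There is a constant $c>0$ such that the following holds for all $r\ge3$, $t\ge1$ and $0<\eps\le1/8$. If this mixture has an $(\eps,t)$-successful rounding rule on $m$ examples, then
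\[
m\ge\frac c\eps\Big(t+\min\Big\{\sqrt{tr},\ \frac{r}{\log(1/\eps)}\Big\}\Big).
\]
\end{theorem}

The lower bound in Theorem~\ref{t:main} follows, because $t+r/x\ge2\sqrt{tr/x}$ for all $x>0$.

We view a sample as a matrix whose rows are the examples. The distribution $\D$ will be random, so the rows will be dependent. The next lemma says that they still obey the entropy inequality of independent rows, up to a constant factor. It combines the perturbation argument of Holley and Stroock~\cite{HS} with a tensorization argument as in Caputo and Parisi~\cite{CP}. A full proof appears in Appendix~\ref{a:entropy}. For a set $T$ of rows, $X_{-T}$ denotes the matrix $X$ without these rows.

\begin{lemma}\label{l:entropy}
Let $X$ be a random binary matrix with independent columns. Assume that the law $\nu$ of each column satisfies $\pi/2\le\nu\le2\pi$ for some product law $\pi$ of full support. Let $T_1,\ldots,T_g$ be a partition of the rows. Then every function $Y$ of $X$ satisfies
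\[
H(Y)\le4\sum_{j=1}^gH(Y\mid X_{-T_j}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $A$ be an $(\eps,t)$-successful rule, and put $\alpha=4\eps$.

\paragraph{The term $t/\eps$.}
Let $a$ be the output of $A$ on the all-zero sample. Let $\D$ give probability $\alpha$ to the indicator vector of $a$, and probability $1-\alpha$ to the zero vector. Then $L_\D(a)=\alpha$, whereas $3L_\D(\mu)+\eps\le3\alpha/8+\alpha/4<\alpha$. If $\alpha m\le t/2$, then with probability at least $1/2$ the sample has at most $t$ nonzero examples, and the all-zero sample is a $t$-corruption of it. Hence
\begin{equation}\label{e:easy}
\eps m>t/8 .
\end{equation}

\paragraph{A family of random distributions.}
Set
\[
n=\lceil10\alpha m\rceil,\qquad p_0=2^{-9},\qquad \tau=2^{-8n},\qquad Q=3\cdot2^{9n},
\]
\[
H_0=n\log(1/\eps)+44n\lceil n/t\rceil .
\]
We will prove that $r<10H_0+9$. Assume otherwise, so that $2^{10H_0}\le p_0N$.

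Given $p\in[p_0,1/2]^N$, choose $\D$ at random as follows. \emph{Mark} each $a\in[N]$ independently with probability $\tau$. Let the \emph{bias} $b_a$ be $1/2$ if $a$ is marked, and $p_a$ otherwise. With probability $1-\alpha$, an example from $\D$ is the zero vector. With probability $\alpha$ it is \emph{informative}, and its coordinates are independent with means $b_a$. Thus $L_\D(a)=\alpha b_a$.

Draw $S\sim\D^m$. Let $I\subseteq[m]$ be the set of informative positions, and let $X$ be the $|I|\times N$ matrix of informative examples. Probabilities below are over both the marks and the sample. Given $I$, the columns of $X$ are independent, and column $a$ has law
\[
\nu_a=(1-\tau)\,\pi_a+\tau\cdot\mathrm{Ber}(1/2)^{|I|},\qquad\text{where }\pi_a=\mathrm{Ber}(p_a)^{|I|}.
\]
If $|I|\le n$ then $\mathrm{Ber}(1/2)^{|I|}\le(2p_0)^{-n}\pi_a=\pi_a/\tau$, and so $\pi_a/2\le\nu_a\le2\pi_a$.

\paragraph{A rule that is hard to steer has small entropy.}
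For every $I$ with $|I|\le n$, fix a partition of $I$ into at most $\lceil n/t\rceil$ blocks of size at most $t$. For a block $T$, let $O_T$ be the set of outputs of $A$ on the samples that agree with $S$ outside $T$. Each element of $O_T$ is the output on some $t$-corruption of $S$, and $O_T$ is determined by $I$ and $X_{-T}$. Define
\[
Y=\begin{cases}
A(S)&\text{if $|I|\le n$ and $|O_T|\le Q$ for every block $T$,}\\
\bot&\text{otherwise.}
\end{cases}
\]
Given $I$ and $X_{-T}$, the variable $Y$ takes at most $Q+1\le2^{11n}$ values. Indeed, it equals $\bot$ if $|O_T|>Q$, and it lies in $O_T\cup\{\bot\}$ otherwise. By Lemma~\ref{l:entropy}, $H(Y\mid I)\le44n\lceil n/t\rceil$. Also $H(I)\le\alpha m\log(e/\alpha)\le n\log(1/\eps)$. Therefore, for every choice of $p$,
\begin{equation}\label{e:ent}
H(Y)\le H_0 .
\end{equation}

\paragraph{Making the likely outputs bad.}
We choose $p$ by a fixed point argument; topological arguments of this kind are used for replicability in~\cite{CMY}. The variable $Y$ is a function of $(I,X)$ whose definition does not involve $p$. So $P_p(a)=\Pr[Y=a]$ is continuous in $p$. By Brouwer's theorem, there is $p\in[p_0,1/2]^N$ such that for all $a$,
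\[
p_a=p_0+(1/2-p_0)\cdot\min\{1,\ 2^{10H_0}P_p(a)\}.
\]
Fix this $p$. Every $a$ with $P_p(a)\ge2^{-10H_0}$ has bias $1/2$. On the other hand, the average bias $\bar b=\frac1N\sum_ab_a$ satisfies
\[
\E\,\bar b\le p_0+2^{10H_0}/N+\tau/2\le3p_0 .
\]

\paragraph{The rule fails.}
Each of the following four events has probability at most $1/10$.
\begin{enumerate}
\item $|I|>n$. This follows from Markov's inequality.
\item $\bar b>30p_0$. This also follows from Markov's inequality.
\item $Y\ne\bot$ and $P_p(Y)<2^{-10H_0}$. Here we apply Markov's inequality to $\log(1/P_p(Y))$ and use~\eqref{e:ent}.
\item $|I|\le n$, some block has $|O_T|>Q$, and for the first such block no element of $O_T$ is marked. Given $(I,X)$, the set $O_T$ is fixed and the marks are independent. By Bayes' rule, each column is marked with conditional probability at least $\tau2^{-n}=2^{-9n}$. So this event has probability at most $(1-2^{-9n})^Q\le e^{-3}$.
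\end{enumerate}
Suppose that none of them occurs. If $Y\ne\bot$ then $A(S)$ has bias $1/2$. If $Y=\bot$ then some $O_T$ contains a marked element, which has bias $1/2$. In both cases there is a $t$-corruption $S'$ with
\[
L_\D(A(S'))=\frac\alpha2>90p_0\alpha+\frac\alpha4\ge3L_\D(\mu)+\eps .
\]
This happens with probability at least $3/5$. So it happens with probability at least $3/5$ for some fixed choice of the marks, which contradicts the assumption on $A$.

We conclude that $r<10H_0+9\le460\,(n\log(1/\eps)+n^2/t)$. Hence
\[
n=\Omega\Big(\min\Big\{\sqrt{tr},\ \frac r{\log(1/\eps)}\Big\}\Big).
\]
By~\eqref{e:easy} we have $n\le40\eps m+1\le48\eps m$. Combining this with~\eqref{e:easy} proves the theorem.
\end{proof}

\subsection{No derandomization when the mixture is corrupted}\label{s:hint}

In Theorem~\ref{t:upper} the mixture is fixed before the sample is drawn. Without this assumption there is no bound in terms of the seed length.

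Let $\hh=[N]$, $\Z=[N]\times\{0,1\}^N$ and $\ell(a,(u,x))=x(a)$. We call $u$ the \emph{hint} of the example. A distribution is \emph{honest} if every hint in its support has risk zero. Consider the learner that takes $3t$ examples and outputs the hint of a secretly chosen random one. On an honest distribution it has risk zero with probability at least $2/3$, against any $t$ corruptions. We show that the secret choice cannot be imitated cheaply. The difficulty resembles that of collective coin flipping with one dishonest party~\cite{BL}.

\begin{theorem}\label{t:hint}
Let $0<\eps\le1/2$, $m\ge1$ and $N\ge210\,m^2\,4^{\eps m}$. For every $A:\Z^m\to\hh$ there is an honest $\D$ such that, with probability at least $4/5$ over $S\sim\D^m$, some $1$-corruption $S'$ has $L_\D(A(S'))=\eps$. The same holds if $A$ has a random seed on which the corruption may depend.
\end{theorem}

For $N\ge(C/\eps)^5$ with a large constant $C$, risk below $\eps$ thus requires $\Omega(\log|\hh|/\eps)$ examples. Empirical risk minimization matches this, by Lemma~\ref{l:select} with $k=0$.

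\begin{proof}
Let $s=10m^2$, and let $G$ be a uniformly random subset of $[N]$ of size $s$. In an example $(u,x)$ from $\D$, the hint is uniform in $G$ and independent of $x$. The vector $x$ vanishes on $G$, and its other coordinates are independent with mean $\eps$. Hypotheses in $G$ have risk zero, and all others have risk $\eps$.

Let $u_1,\ldots,u_m$ be the hints in the sample, let $X$ be the matrix of its vectors, and let $U\supseteq G$ be the set of all-zero columns of $X$. The variable $|U|-s$ is binomial with mean $(N-s)(1-\eps)^m\ge20s$. By Chebyshev's inequality, $|U|\ge10s$ except with probability $1/50$. The hints are distinct except with probability $1/20$.

All $s$-subsets of $U$ give $X$ the same likelihood. This has two consequences. Given $X$ and given that the hints are distinct, they form a uniformly random sequence of distinct elements of $U$. Given the whole sample, $G$ is uniform among the $s$-subsets of $U$ that contain the hints.

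Call the sample \emph{safe} if on all of its $1$-corruptions, including the sample itself, $A$ outputs an element of $\{u_1,\ldots,u_m\}$. Fix $X$, an index $i$, and all hints except $u_i$. Among the values of $u_i$ that differ from the other hints, at most one gives a safe sample on which $A$ outputs $u_i$. Indeed, if there were two such values, then each of the two samples would show that the other is not safe. Summing over $i$, when $|U|\ge10s$ and the hints are distinct, the sample is safe with conditional probability at most $m/(|U|-m+1)\le1/99$.

If the sample is not safe, choose by a fixed rule a $1$-corruption whose output is not among $u_1,\ldots,u_m$. When $|U|\ge10s$, this output lies in $G$ with conditional probability at most $s/|U|\le1/10$. The four exceptional probabilities sum to less than $1/5$, and averaging over $G$ gives the required $\D$. The law of $G$ does not depend on $A$, so we may also average over a seed.
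\end{proof}

\section{Discussion and further research}

Compression bounds charge little for an example in a description, although the example may carry a great deal of information. The proof of Theorem~\ref{t:upper} shows how to retain such bounds against an adversary. One splits the output into short pieces and describes them by disjoint sets of examples. Theorem~\ref{t:lower} shows that for rounding, no other method does substantially better.

Three questions remain open. First, our bounds match only for $t\ge1$. For clean samples we have an upper bound of roughly $\log r$ examples, and we do not know whether it is tight. Second, Theorem~\ref{t:main} allows a constant factor in front of the risk of the mixture. Optimizing $\lambda$ in Theorem~\ref{t:upper} gives a purely additive error of $O(\sqrt{d/m})$, and we do not know its optimal dependence on $m$. Third, our rule is statistically efficient but not computationally efficient. It would be interesting to find natural mixtures for which it can be implemented in time polynomial in $r$ and $m$.

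\appendix

\section{Proof of Lemma~\ref{l:select}}\label{a:select}

Let $V$ be the sum of $n$ independent $[0,1]$-valued random variables, each with mean $\beta$. Convexity gives $\E e^{xV}\le\exp(n\beta(e^x-1))$ for all real $x$. For $\theta\in(0,1]$ we have $1-e^{-\theta}\ge\theta/(1+\theta)$ and $e^\theta-1\le\theta(1+\theta)$. By Markov's inequality, each of the two bounds
\[
n\beta\le(1+\theta)(V+s/\theta),\qquad V\le(1+\theta)n\beta+s/\theta
\]
fails with probability at most $e^{-s}$. The second bound gives the second item.

For the first item, fix $c$ and condition on the at most $k$ examples on which $f_c$ depends. Apply the first bound to the losses of $f_c(S)$ on the remaining examples, with $s=\ln(|\C|/\delta)$. Here $n\beta\ge mL_\D(f_c(S))-k$ and $V\le mL_S(f_c(S))$. A union bound over $\C$ completes the proof. \qed

\section{Proof of Lemma~\ref{l:sampler}}\label{a:sampler}

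Choose all entries of all lists independently and uniformly from $[N]$, and let $\Lambda=\lceil4\gamma^{-2}\ln M\rceil$ be the length of a list. Given $x$, let $x'$ be obtained by rounding each entry up to a multiple of $\gamma/2$ and truncating at one. There are at most $(4/\gamma)^N$ possible vectors $x'$, and a list that is $\gamma$-bad for $x$ is $(\gamma/2)$-bad for $x'$.

By Hoeffding's inequality, a random list is $(\gamma/2)$-bad for a fixed $x'$ with probability at most $e^{-\Lambda\gamma^2/2}\le M^{-2}$. Let $K$ be the least integer greater than $N\log(4/\gamma)/\log M$. The probability that some $x'$ has $K$ such lists is at most
\[
(4/\gamma)^N\cdot M^K\cdot M^{-2K}<1 .
\]
So some choice of the lists has the required property. \qed

\section{Entropy and nearly independent rows}\label{a:entropy}

We prove Lemma~\ref{l:entropy}, writing $\mathrm I$ for mutual information. If $W$ is independent of the pair $(U,V)$, then by the chain rule
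\begin{equation}\label{e:cond}
\mathrm I(Y;U\mid V)\le\mathrm I(Y,W;U\mid V)=\mathrm I(Y;U\mid V,W).
\end{equation}

\paragraph{One column.}
Let $V$ be a column, and let $Y$ be a finitely valued random variable whose law given $V=v$ is $P_v$. For any law $\sigma$ of $V$,
\[
\mathrm I_\sigma(Y;V)=\min_{P'}\E_\sigma\,\mathrm{KL}(P_V\|P'),\qquad
\mathrm I_\sigma(Y;V_T\mid V_{-T})=\min_{P'}\E_\sigma\,\mathrm{KL}(P_V\|P'_{V_{-T}}).
\]
The first minimum is over laws $P'$, and the second is over families of laws indexed by the value of $V_{-T}$. The integrands are nonnegative and $\pi/2\le\nu\le2\pi$. So passing between $\nu$ and $\pi$ changes each of these quantities by a factor of at most two. Under $\pi$ the blocks are independent, and the chain rule and~\eqref{e:cond} give $\mathrm I_\pi(Y;V)\le\sum_j\mathrm I_\pi(Y;V_{T_j}\mid V_{-T_j})$. Hence
\begin{equation}\label{e:one}
\mathrm I_\nu(Y;V)\le4\sum_j\mathrm I_\nu(Y;V_{T_j}\mid V_{-T_j}).
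\end{equation}

\paragraph{Many columns.}
Write $X^a$ for column $a$, and $X^{<a}$ for the columns before it. Conditioning on $X^{<a}$ does not change the law of $X^a$. Therefore
\begin{align*}
H(Y)&=\sum_a\mathrm I(Y;X^a\mid X^{<a})\tag{chain rule}\\
&\le4\sum_j\sum_a\mathrm I(Y;X^a_{T_j}\mid X^{<a},X^a_{-T_j})\tag{by~\eqref{e:one}}\\
&\le4\sum_j\sum_a\mathrm I(Y;X^a_{T_j}\mid X^{<a}_{T_j},X_{-T_j})\tag{by~\eqref{e:cond} with $W=X^{>a}_{-T_j}$}\\
&=4\sum_j\mathrm I(Y;X_{T_j}\mid X_{-T_j}).\tag{chain rule}
\end{align*}
Since $Y$ is a function of $X$, the last sum equals $\sum_jH(Y\mid X_{-T_j})$. \qed

\end{document}
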